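# Noise Removes the Condition Number from Spectral Descent on Non-smooth Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral Descent (SD) is the momentum-free form of the Muon optimizer. On sharp non-smooth convex problems it is known to converge linearly when the condition parameter is very close to one, and it can fail otherwise. We study one change to the method: before each step, add to the weights a random matrix with orthonormal columns, scaled by the step size.

Consider realizable regression with $d$ inputs, $p\ge d+3$ outputs, and any loss with positive slope in the residual norms, smooth or not, convex or not. We prove that the perturbed method converges to the exact solution for every constant step size, although the noise never decays. The squared error contracts asymptotically by the factor $(d+1)/(p-1)$ per step, whatever the data and the loss. The one-step factor cannot be improved below $d/p$. For $p\ge 2d$, arbitrarily small deterministic perturbations also give a condition-free rate, and one choice of perturbation gives quadratic convergence. Momentum cannot replace the perturbation. Finally, we treat sum-of-norms regression with outliers and dense noise. There we obtain linear convergence down to the noise level for every condition parameter $\kappa>0$, in $\tilde O\big((\kappa^{-1}+\kappa^{-2}/p)\log(1/\varepsilon)\big)$ steps at a fixed outlier margin.

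## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its gradient momentum. Its success is often attributed to a preconditioning effect of this orthogonalization. For smooth losses, Ma et al. (2026) proved such an effect in two problems whose dynamics decouple into scalar recursions.

For non-smooth losses, the theory points the other way. Yang, He and Li (2026) proved that SD converges linearly on convex, $L$-Lipschitz, $\mu$-sharp functions when $\mu/L>\sqrt{1-1/r}$, where $r$ bounds the rank of the subgradients. This condition excludes every ill-conditioned problem. They avoid it by *spatial smoothing*, which selects an optimal subgradient from a whole neighborhood of the iterate. That selection is itself an optimization problem, and the rate they obtain is sublinear. They ask whether problem structure and probabilistic tools can relax the condition. Some structure is needed, because Muon with fixed momentum fails on general convex Lipschitz functions (Parshakova et al., 2026; Lai et al., 2026).

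**Our Goal and Contributions.** We show that on regression problems, spatial smoothing with a *single* random sample makes the polar step behave like a Newton step. The method uses one subgradient per iteration and stores no preconditioner.

- *A universal linear rate.* Theorem 4.1 gives global convergence at a rate that depends only on the shape of the matrix. It needs no convexity, sharpness or Lipschitz bound, and no step-size decay. The proof rests on two log-determinant inequalities in which the data do not appear.
- *Small perturbations suffice, and momentum does not.* Theorem 4.2 gives a condition-free rate for SD with an arbitrarily small sideways perturbation. It also covers the hypothesis of Yang, He and Li for a unique minimizer, up to a constant, after an arbitrary rescaling of the subgradients from the right. Theorem 4.3 shows that unperturbed Muon has no such guarantee.
- *Robust regression without a threshold.* Theorem 5.1 treats sum-of-norms regression with arbitrary labels, a class on which SD can fail. For wide layers, the dependence on the condition parameter is $\kappa^{-1}$ instead of the usual $\kappa^{-2}$.

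| Result | Method | Setting | Iterations |
|---|---|---|---|
| Yang–He–Li | SD | convex, $\mu/L>\sqrt{1-1/r}$ | linear rate, slower as $r$ grows |
| Yang–He–Li | neighborhood selection, weight decay | convex, sharp | $O(\varepsilon^{-2})$ |
| Lai et al. | Muon, momentum $\to1$ | non-smooth, bounded iterates | asymptotic |
| Ma et al. | SD | two smooth, decoupled problems | $O(\log\frac1\varepsilon)$, condition-free |
| Theorem 4.1 | random perturbation | realizable radial losses | $O(\log\frac1\varepsilon)$, condition-free |
| Theorem 4.2 | sideways perturbation | realizable radial losses | $O(\log\log\frac1\varepsilon)$, condition-free |
| Theorem 5.1 | random perturbation | sum of norms, outliers | $\tilde O((\kappa^{-1}+\kappa^{-2}/p)\log\frac1\varepsilon)$ |

## 2 Related Work

**Muon on non-smooth problems.** SD goes back to Carlson et al. (2015). Building on Karimireddy et al. (2019), Parshakova et al. (2026) give convex counterexamples for Muon and restore convergence by error feedback. Lai et al. (2026) strengthen the counterexamples and obtain an $O(\min\{p,d\}\varepsilon^{-2})$ bound by mixing Muon with gradient steps. Jiang et al. (2026) and Li and Tsuchiya (2026) smooth the polar map itself. The finite-time guarantees in these works cover more objectives than ours, but they are sublinear and depend on a Lipschitz constant.

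**Orthogonalization as preconditioning.** Du and Su (2026) observe that Muon lacks the input-side factor of a Newton step, and they supply it by inverting the input second moment. In our method this factor appears without being computed. Su (2025) models curvature through the norms of the output changes, which is the radial structure used here. Gonon et al. (2026) show on simple quadratics that exact constant-step Muon generically misses the minimizer, and that inexact steps can help.

**Perturbation and smoothing.** Random query points are a standard way to smooth a convex function (Duchi et al., 2012). Dauphin et al. (2015) build a diagonal preconditioner from the response of the gradient to random perturbations. Lemma A.1 is close in spirit to the relative perturbation bounds for polar factors of Li (1997). Section 5 uses the quadratic majorization behind reweighted least squares (see Beck, 2015). Smoothing combined with acceleration (Nesterov, 2005) is a different route to a square-root gain over the subgradient method.

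## 3 Preliminaries

### 3.1 Notation and the Muon Optimizer

Weights are matrices $W\in\mathbb R^{p\times d}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Let $\mathcal V_{p,d}=\{Z:Z^\top Z=I_d\}$. The notation $S\succ0$ means that $S$ is symmetric positive definite.

If $G=U\Sigma V^\top$ is a compact SVD, then $\operatorname{msgn}(G)=UV^\top$, so that $\langle G,\operatorname{msgn}G\rangle=\|G\|_*$. Muon with momentum $\beta\in[0,1)$ starts from $B_{-1}=0$ and iterates
$$G_t\in\partial f(W_t),\qquad B_t=\beta B_{t-1}+G_t,\qquad W_{t+1}=W_t-\eta_t\operatorname{msgn}(B_t).$$
SD is the case $\beta=0$.

### 3.2 This Work: Perturbed Spectral Descent

Given $Z_t\in\mathcal V_{p,d}$, *perturbed SD* is the iteration
$$Y_t=W_t+\eta_tZ_t,\qquad D_t=\operatorname{msgn}(G_t)\ \text{ with }\ G_t\in\partial f(Y_t),\qquad W_{t+1}=Y_t-\eta_tD_t.\tag{1}$$
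The step is taken from the perturbed point $Y_t$, so the noise stays in the iterate. We use two rules for $Z_t$.

*Random perturbations.* Each $Z_t$ is uniform on $\mathcal V_{p,d}$ and independent of the past. It can be sampled as the polar factor of a Gaussian matrix.

*Sideways perturbations.* Let $p\ge2d$ and fix $\varphi\in(0,\pi/2]$. Take any $Z_0\in\mathcal V_{p,d}$, and set
$$Z_{t+1}=-\cos\varphi\,D_t+\sin\varphi\,N_t,\tag{2}$$
where $N_t\in\mathcal V_{p,d}$ is any matrix with $N_t^\top D_t=0$. The query points then satisfy
$$Y_{t+1}=Y_t-(\eta_t+\eta_{t+1}\cos\varphi)D_t+\eta_{t+1}\sin\varphi\,N_t.$$
For non-increasing steps, this is ordinary SD plus a perturbation of relative size at most $\tan(\varphi/2)$.

**Organization.** Section 4 proves the condition-free rates and the lower bounds for Muon. Section 5 treats robust regression, and Section 6 discusses limitations. The technical lemmas are proved in the appendices.

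## 4 Main Results

**Assumption 4.1 (Radial up to right scaling, with tolerance $\theta\ge0$).** There is a matrix $W^*$ with the following property. Whenever $R=Y-W^*$ has rank $d$, the matrix $G$ returned at $Y$ has the form
$$G=(R+\Delta)S,\qquad S\succ0,\qquad\|\Delta\|_F\le\theta\|R\|_F.$$

The matrices $S$ and $\Delta$ may depend on $Y$ and on the whole past. No bound is placed on $S$ or $S^{-1}$. Throughout this section, $R_t=W_t-W^*$.

**Example 4.1.** Cases (a)–(c) satisfy the assumption with $\theta=0$.

(a) *Realizable regression.* Let $f(W)=\sum_i\rho_i(|Wx_i-y_i|)$, where $y_i=W^*x_i$ and the nonzero inputs $x_i$ span $\mathbb R^d$. Let each $\rho_i$ be locally Lipschitz on $(0,\infty)$ with positive generalized derivatives. The chain rule gives
$$S=\sum_i\frac{\rho_i'(|Rx_i|)}{|Rx_i|}\,x_ix_i^\top\succ0.$$
This includes $\rho(s)=s$, the Huber loss, $\sqrt s$ and $\log(1+s^2)$. It also includes any sequence of minibatches whose inputs span $\mathbb R^d$.

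(b) *Least squares.* The losses $\|WX-B\|_F$ and $\|WX-B\|_F^2$ qualify for arbitrary labels $B$ when $XX^\top\succ0$. Here $W^*$ is the least-squares solution and $S$ is a multiple of $XX^\top$.

(c) *Invariant convex losses.* Let $f$ be convex with $f(W^*+OR)=f(W^*+R)$ for all orthogonal $O$. The subgradient inequality gives $\langle G,OR\rangle\le\langle G,R\rangle$ for all $O$, so $GR^\top$ is symmetric positive semidefinite. Hence $G=RS$ with $S=R^+(GR^\top)(R^+)^\top\succeq0$. The assumption holds whenever the subgradients returned at rank-$d$ errors have rank $d$.

(d) *The setting of Yang, He and Li.* Let $f$ be convex, $L$-Lipschitz and $\mu$-sharp in the Frobenius norm, with a unique minimizer. The cosine of the angle between $G$ and $R$ is then at least $\mu/L$. Projecting $R$ onto the ray through $G$ gives the assumption with scalar $S$ and $\theta=\sqrt{1-\mu^2/L^2}$. For $r=d$, their condition reads $\theta<1/\sqrt d$.

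### 4.1 Convergence Analysis with Random Perturbations

**Theorem 4.1 (Universal linear rate).** Let $p\ge d+3$ and $q=\frac{d+1}{p-1}$. Suppose that Assumption 4.1 holds with $\theta=0$, and run (1) with random perturbations from any $W_0$.

1. *Data-independent descent:* conditionally on the past,
$$\mathbb E\|R_{t+1}\|_F^2\le\|R_t\|_F^2-(1-q)\,\eta_t^2\log\det\!\big(I+R_t^\top R_t/\eta_t^2\big).\tag{3}$$
2. *Finite-time rate:* let $\gamma\in(\sqrt q,1)$ and $\delta\in(0,1)$. Suppose that the steps are predetermined and satisfy $\eta_t\ge\gamma^t\|R_0\|_F/\sqrt{2\delta(\gamma^2-q)}$. Then, with probability at least $1-\delta$,
$$\|R_t\|_F\le\gamma^t\|R_0\|_F/\sqrt\delta\qquad\text{for all }t\ge0.$$
3. *Every constant step size:* if $\eta_t\equiv\eta>0$, then almost surely $\limsup_t\|R_t\|_F^{1/t}\le\sqrt q$.

*Proof.* Condition on the past and put $V=Z_t+R_t/\eta_t$. By Lemma A.2, $V$ has rank $d$ almost surely. Hence $D_t=\operatorname{msgn}(VS)$ for some $S\succ0$, and $R_{t+1}=\eta_t(V-D_t)$. Whatever $S$ is, Lemma A.1 gives
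$$\|R_{t+1}\|_F^2/\eta_t^2\le\|V\|_F^2-d-\log\det(V^\top V).$$
Since $\mathbb EZ_t=0$, we have $\mathbb E\|V\|_F^2=d+\|R_t\|_F^2/\eta_t^2$. Lemma A.2 bounds the mean of the last term, and (3) follows.

Put $x_t=\|R_t\|_F^2/\eta_t^2$. We have $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, and $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Thus
$$\mathbb E\|R_{t+1}\|_F^2\le\|R_t\|_F^2-(1-q)\eta_t^2\log(1+x_t)\le(q+x_t/2)\|R_t\|_F^2.\tag{4}$$

For the second statement, (4) shows that a zero error stays zero, so assume $R_0\ne0$. Let $M_t=\gamma^{-2t}\|R_t\|_F^2$, and let $\tau$ be the first time that $M_t>M_0/\delta$. For $t<\tau$, the step-size condition gives $x_t\le2(\gamma^2-q)$. By (4), $M_{t\wedge\tau}$ is a nonnegative supermartingale. The maximal inequality yields $\mathbb P(\tau<\infty)\le\delta$.

For the third statement, summing the first inequality in (4) gives $\mathbb E\sum_t\log(1+x_t)<\infty$. Hence $x_t\to0$ almost surely. Fix $\gamma$ and $\delta$, and apply the second statement from the first time that $x_t\le2\delta(\gamma^2-q)$. This shows that $\limsup_t\|R_t\|_F^{1/t}\le\gamma$ with probability at least $1-\delta$. Let $\delta\downarrow0$ and $\gamma\downarrow\sqrt q$. ∎

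**Remark 4.1 (Choice of step size).** The theorem puts no upper bound on the step size. For example, if $p\ge4d+5$, then every constant $\eta\ge\sqrt{2/\delta}\,\|R_0\|_F$ gives $\|R_t\|_F^2\le2^{-t}\|R_0\|_F^2/\delta$ with probability at least $1-\delta$. There is no noise floor because $\operatorname{msgn}(ZS)=Z$ for all $S\succ0$. At the solution, the polar step undoes the perturbation exactly.

**Remark 4.2 (The factor is nearly sharp).** Consider the following instance of Example 4.1(a):
$$f_\alpha(W)=\sum_{j=1}^d\alpha^j\,|(W-W^*)e_j|.\tag{5}$$
Take one step from the error $R$ with $\eta>\|R\|_2$. Write $Z+R/\eta=QU$, with $U$ upper triangular with positive diagonal. By Lemma A.3, the norm of the new error tends to $\eta\|U-I\|_F$ as $\alpha\to0$.

Let $F=Z^\top R$. As $\eta\to\infty$, the matrix $\eta(U-I)$ tends to the upper triangular solution $U'$ of $U'+U'^\top=F+F^\top$. The columns of $Z$ are uncorrelated with covariance $I/p$, so
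$$\mathbb E\|U'\|_F^2=\sum_j\mathbb EF_{jj}^2+\sum_{i<j}\mathbb E(F_{ij}+F_{ji})^2=\frac dp\|R\|_F^2.$$
By Fatou's lemma, $q$ cannot be replaced in (3) by any number below $d/p$.

**Remark 4.3 (Other shapes and small batches).** In Example 4.1(a), suppose that the current inputs span a subspace of dimension $b\le p-3$, with projector $\Pi$. Draw $Z_t$ as a uniform isometry on this subspace, extended by zero. Then $R_t(I-\Pi)$ does not change, and (3) applies to $R_t\Pi$ with $b$ in place of $d$. For large $\eta_t$, the step therefore achieves in expectation a fraction of about $1-\frac{b+1}{p-1}$ or more of the progress of an exact block Kaczmarz projection. This holds for square and wide matrices too.

### 4.2 Convergence Analysis with Sideways Perturbations

The next result needs neither randomness nor exact radial structure.

**Theorem 4.2.** Let $p\ge2d$ and $s=1-\cos\varphi$, and run (1) with rule (2).

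1. *Any positive angle:* suppose that Assumption 4.1 holds with $\theta\le s^2/(1500\sqrt d)$. Let $\eta_t=\gamma^t\eta_0$, where $\gamma=1-s/2$ and $\eta_0\ge100\|R_0\|_F/s$. Then $\|R_t\|_F\le s\gamma^t\eta_0/8$ for all $t$.
2. *Quadratic convergence:* suppose that $\theta=0$, $\varphi=\pi/2$, $\eta_t\equiv\eta>0$, and that $Y_0-W^*$ has rank $d$. Then $x_t=\|R_t\|_F^2/\eta^2$ satisfies
$$x_{t+1}\le x_t-\log(1+x_t)\le x_t^2/2\qquad(t\ge1).$$

*Proof.* For the first statement, write $G_t=V_tS_t$ with $S_t\succ0$ and $V_t=Z_t+R_t/\eta_t+\Delta_t$. Here $\Delta_t$ is the matrix of Assumption 4.1 divided by $\eta_t$. Let $H_t=V_t^\top V_t-I$. We prove by induction that
$$\|R_t\|_F/\eta_t\le s/8,\qquad\|H_t\|_F\le s/20.\tag{6}$$
The first bound implies that $Y_t-W^*$ has rank $d$ and that $\|\Delta_t\|_F\le2\theta\sqrt d\le s^2/750$. At $t=0$ we have $\|V_0-Z_0\|_F\le s/80$, so (6) holds.

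Assume (6) at time $t$. Lemma A.1 gives $V_t=D_t(I+F)$ with $D_t\in\mathcal V_{p,d}$ and $\|F\|_F\le\|H_t\|_F$. Thus $R_{t+1}=\eta_t(D_tF-\Delta_t)$. Since $\gamma\ge1/2$,
$$\|R_{t+1}\|_F/\eta_{t+1}\le2(s/20+s/750)\le s/8.$$

Next, $V_{t+1}=\tilde V+\Xi$, where $\tilde V=Z_{t+1}+D_tF/\gamma$ and $\Xi=\Delta_{t+1}-\Delta_t/\gamma$. We have $Z_{t+1}^\top D_t=-\cos\varphi\,I$ and $F+F^\top=H_t-F^\top F$. Therefore
$$\tilde V^\top\tilde V-I=-\frac{\cos\varphi}{\gamma}H_t+\Big(\frac{\cos\varphi}\gamma+\frac1{\gamma^2}\Big)F^\top F.$$
Because $\cos\varphi\le\gamma^2$, the Frobenius norm of this matrix is at most
$$\gamma\|H_t\|_F+5\|H_t\|_F^2\le s/20-s^2/80.$$
Also $\|\tilde V\|_2\le1.1$ and $\|\Xi\|_F\le s^2/250$. Adding $\Xi$ therefore changes the Gram matrix by at most $3\|\Xi\|_F\le s^2/80$. This closes the induction.

For the second statement, suppose that $Y_t-W^*$ has rank $d$. By Lemma A.1, the range of $R_{t+1}$ lies in that of $D_t$, so $Z_{t+1}^\top R_{t+1}=0$. The matrix $Z_{t+1}+R_{t+1}/\eta$ thus has Gram matrix $I+R_{t+1}^\top R_{t+1}/\eta^2$, and in particular has rank $d$. Applying Lemma A.1 to it gives $x_{t+2}\le x_{t+1}-\log(1+x_{t+1})$. ∎

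### 4.3 Momentum Does Not Replace the Perturbation

Both objectives below are convex and sharp instances of Example 4.1(a), so Theorems 4.1 and 4.2 apply to them.

**Theorem 4.3 (Lower bounds for Muon).** Let $p\ge d\ge2$.

1. *Almost every initialization:* fix a horizon $T$, step sizes $\eta_0,\dots,\eta_{T-1}$ and a rational $\beta\in[0,1)$. Let $R_0=QU$ be the QR factorization. For almost every $W_0$, Muon on the objective (5) satisfies
$$\lim_{\alpha\to0}\|R_T\|_F\ge\|U-\operatorname{diag}U\|_F>0.$$
2. *Every adaptive schedule:* let $f(W)=|We_1-y|+\sum_{j=2}^d|W(e_j-e_{j-1})|$ with $|y|=1$. Start from $W_0=0$ and use the subgradient $0$ of $|\cdot|$ at the origin. For any step sizes, momentum parameters and weight decay, Muon satisfies $\|R_t\|_F^2\ge(1-t/d)\|R_0\|_F^2$.

For Gaussian $R_0$, the entries of $U$ above the diagonal are standard normal. The bound in the first statement is then about $\sqrt{(d-1)/(2p)}\,\|R_0\|_F$, however large $T$ is.

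*Proof.* We show by induction that $R_t\to Q(U-C_t)$ as $\alpha\to0$, where $C_t$ is diagonal with entries of the form $\sum_{k<t}\pm\eta_k$. This implies the first statement.

Suppose that the claim holds up to time $t$. For almost every $U$, all columns of every possible matrix $U-C_k$ are nonzero. Then $B_t=H(\alpha)\operatorname{diag}(\alpha,\dots,\alpha^d)$, where $H(\alpha)\to Q\tilde U$ and
$$\tilde U=\sum_{k\le t}\beta^{t-k}(U-C_k)\operatorname{diag}\big(|(U-C_k)e_j|^{-1}\big)_{j}.$$
The matrix $\tilde U$ is upper triangular. Its first diagonal entry is a polynomial in $\beta$ with coefficients $\pm1$, which is nonzero by the rational root theorem.

For $j\ge2$, let $h_j^2=\sum_{i<j}U_{ij}^2$, which is positive almost everywhere, and let $c_k=(C_k)_{jj}$. Then
$$\tilde U_{jj}=\sum_{k\le t}\beta^{t-k}\frac{U_{jj}-c_k}{\sqrt{(U_{jj}-c_k)^2+h_j^2}}.$$
For each of the finitely many possible sequences $(c_k)$, this expression is strictly increasing in $U_{jj}$. So $\tilde U$ is invertible for almost every $U$. Since $U$ has a density when $R_0$ is Gaussian, this holds for almost every $W_0$. Lemma A.3 now gives $\operatorname{msgn}(B_t)\to Q\operatorname{diag}(\pm1)$, which closes the induction.

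The second statement is the classical chain argument (Nesterov, 2004). If only the first $t$ columns of $W$ are nonzero, then only the first $t+1$ columns of the subgradient are nonzero. Linear combinations and $\operatorname{msgn}$ preserve zero columns. Hence the last $d-t$ columns of $W_t$ vanish, while every column of $W^*$ equals $y$. ∎

## 5 Robust Multi-output Regression

We now allow arbitrary labels, so that Assumption 4.1 no longer applies. After rescaling, every sum-of-norms regression objective with nonzero inputs has the form
$$f(W)=\sum_i\omega_i|Wu_i-y_i|,\qquad|u_i|=1,\quad\omega_i>0,\quad\sum_i\omega_i=1.\tag{7}$$
Define also $f_\epsilon(W)=\sum_i\omega_i\sqrt{|Wu_i-y_i|^2+\epsilon^2}$. These functions are convex and $1$-Lipschitz in the spectral norm, and $f\le f_\epsilon\le f+\epsilon$.

**Assumption 5.1 (Sharpness up to a noise level).** There are a set $\mathcal W^*$ and numbers $f_{\rm low}$, $\xi\ge0$ and $0<\kappa\le\nu\le1$ with the following properties. We have $f\le f_{\rm low}+\xi$ on $\mathcal W^*$. For every $W$ there is $W^*\in\mathcal W^*$ such that $R=W-W^*$ satisfies
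$$f(W)-f_{\rm low}\ge\max\Big\{\kappa\|R\|_2,\ \nu\sum_i\omega_i|Ru_i|\Big\}.$$

Every sharp objective of the form (7) satisfies this with $\xi=0$ and $\nu=\kappa$. The separate parameter $\nu$ measures the margin against outliers, and it is often much larger than $\kappa$.

**Example 5.1 (Mixed noise).** Let $y_i=W^\natural u_i+n_i$ outside a set $\mathcal O$ of arbitrary outliers. Suppose that the inputs span $\mathbb R^d$ and that, for some $\rho<1/2$,
$$\sum_{i\in\mathcal O}\omega_i|\langle v,u_i\rangle|\le\rho\sum_i\omega_i|\langle v,u_i\rangle|\qquad\text{for all }v\in\mathbb R^d.$$
Put $R=W-W^\natural$. Taking $v=R^\top g$ and averaging over a Gaussian vector $g$ gives the same inequality for the norms $|Ru_i|$. The triangle inequality then yields
$$f(W)-f(W^\natural)\ge(1-2\rho)\sum_i\omega_i|Ru_i|-\xi,\qquad\xi=2\sum_{i\notin\mathcal O}\omega_i|n_i|.$$
So Assumption 5.1 holds with $\mathcal W^*=\{W^\natural\}$, $f_{\rm low}=f(W^\natural)-\xi$ and
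$$\nu=1-2\rho,\qquad\kappa=\nu\min_{|v|=1}\sum_i\omega_i|\langle v,u_i\rangle|.$$
An invertible linear change of the features affects $\kappa$ but not $\nu$.

**Example 5.2 (SD can fail on this class).** Let $W$ have columns $w_1,w_2$, and let
$$23f(W)=12|w_1|+4|w_1-e_2|+3|w_2|+4|w_2-e_1|.$$
The minimizer is $(0,e_1)$, and Assumption 5.1 holds with $\xi=0$, $\kappa=1/23$ and $\nu=1/7$. At $W=z\,(e_1,e_2)$ with $z\ne0$,
$$23\nabla f=(e_1,e_2)\left[\operatorname{sign}(z)\begin{pmatrix}12&0\\0&3\end{pmatrix}+\frac4{\sqrt{1+z^2}}\begin{pmatrix}z&-1\\-1&z\end{pmatrix}\right].$$
The bracket is symmetric and definite because $12\cdot3>4^2$. Hence $\operatorname{msgn}\nabla f=\operatorname{sign}(z)(e_1,e_2)$. For any predetermined step sizes and all but countably many initial values of $z$, SD stays on this line, at distance at least $1$ from the minimizer.

**Theorem 5.1 (Linear convergence for every $\kappa>0$).** Let $p\ge\max\{2d,4\}$, and let (7) satisfy Assumption 5.1. Fix a horizon $T$, a number $\delta\in(0,1)$ and a bound $\Gamma>0$ with $\Gamma\ge f(W_0)-f_{\rm low}$. Define
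$$h=\max\Big\{1,\ \frac{64}{(p-3)\kappa},\ \sqrt{\frac{768}{(p-3)\kappa\nu}}\Big\},\qquad a=\min\Big\{1,\frac{\nu h}{12}\Big\},$$
$$\ell=11+2\log\frac{T+1}\delta,\qquad\frac1\gamma=1+\frac{a\kappa}{64h\ell}.$$
Run (1) with random perturbations and steps $\eta_t=\max\{\gamma^t\Gamma,\xi\}/h$, using $G_t=\nabla f_{\lambda\eta_t}(Y_t)$ with $\lambda=\sqrt{h^2-1}$. Then, with probability at least $1-\delta$, for all $t\le T$,
$$\kappa\inf_{W^*\in\mathcal W^*}\|W_t-W^*\|_2\le f(W_t)-f_{\rm low}\le\ell\max\{\gamma^t\Gamma,\xi\}.$$
In particular, the gap falls to $\max\{\varepsilon\Gamma,\ell\xi\}$ within
$$\tilde O\Big(\Big(\frac1{\kappa\nu}+\frac1{p\kappa^2}\Big)\log\frac1\varepsilon\Big)\tag{8}$$
steps, where $\tilde O$ hides factors logarithmic in $T/\delta$. If $(p-3)\kappa\nu\ge768$, then $\lambda=0$ and the method uses true subgradients of $f$.

*Proof.* The choice of $h$ and $a$ ensures that $(p-3)ah\kappa\ge64$. Together with $a\le\nu h/12$, this gives
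$$\frac1{h(p-3)}\le\frac{a\kappa}{64},\qquad\frac1{h^2p}\le\frac\nu8,\qquad\frac{\sqrt2\,a}h\le\frac\nu8.\tag{9}$$
Define
$$F_t=f_{h\eta_t}(W_t)-f_{\rm low},\qquad v_t=\frac{F_t}{\eta_t},\qquad X_t=\frac{f_{h\eta_t}(W_{t+1})-f_{h\eta_t}(W_t)}{\eta_t}.$$
Then $|X_t|\le2$. Lemma B.1 gives $X_t\le\zeta_t-g_t$, where $\zeta_t,g_t\ge0$ and $\mathbb E\zeta_t\le a\kappa/64$. Expectations are conditional on the past until the end of Step 2.

*Step 1: Descent above the smoothing level.* Suppose that $v_t\ge8h$, and let $R=W_t-W^*$ be as in Assumption 5.1. Convexity and $\xi\le h\eta_t$ give
$$\langle\nabla f_{h\eta_t}(W_t),R\rangle\ge F_t-\xi-h\eta_t\ge\tfrac34F_t.$$
In particular $R\ne0$. Moreover, $\|R\|_2\le F_t/\kappa$ and $\sum_i\omega_i|Ru_i|\le F_t/\nu$.

Apply (12) with $A=aR/\|R\|_2$. Using $p\ge2d$, $|Au_i|\le a$ and (9), we obtain
$$\mathbb Eg_t\ge\frac a{\|R\|_2}\Big(\frac38F_t-\frac\nu4\cdot\frac{F_t}\nu\Big)\ge\frac{a\kappa}8.$$
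For $|X|\le2$ we have $e^{X/2}\le1+\frac14X+\frac34\max\{X,0\}$. Therefore
$$\mathbb Ee^{X_t/2}\le1+\mathbb E\zeta_t-\tfrac14\mathbb Eg_t\le1-\frac{a\kappa}{64}.\tag{10}$$

*Step 2: Following the schedule.* Let $\tau$ be the first time that $v_t>h\ell$. We have $\gamma\eta_t\le\eta_{t+1}\le\eta_t$, and $f_\epsilon$ increases with $\epsilon$. So for $t<\tau$,
$$v_{t+1}\le(v_t+X_t)/\gamma\le v_t+X_t+a\kappa/32.$$
If $v_t\ge8h$, then (10) gives $\mathbb Ee^{v_{t+1}/2}\le e^{v_t/2}$. Otherwise $v_{t+1}\le11h$. Since $v_0\le2h$, taking full expectations yields $\mathbb Ee^{v_{T\wedge\tau}/2}\le(T+1)e^{11h/2}$. By Markov's inequality,
$$\mathbb P(\tau\le T)\le(T+1)e^{(11-\ell)h/2}\le\delta.$$
On the complementary event, $f(W_t)-f_{\rm low}\le F_t\le\ell h\eta_t$ for all $t\le T$, as claimed.

*Step 3: Counting iterations.* The third entry in the definition of $h$ is the geometric mean of the second entry and $12/\nu$. Hence
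$$\frac h{a\kappa}=\frac{\max\{h,12/\nu\}}\kappa=\max\Big\{\frac{12}{\kappa\nu},\frac{64}{(p-3)\kappa^2}\Big\},$$
which gives (8). ∎

**Remark 5.1 (Comparison).** Take $\xi=0$ and a unique minimizer. Smoothing the loss without perturbing the weights gives a bound of order $\kappa^{-2}\log(1/\varepsilon)$ for SD, by the standard descent lemma. Up to logarithms, (8) improves on this by the factor $\min\{\nu/\kappa,p\}$.

The classical bound for the subgradient method is $\kappa_F^{-2}\log(1/\varepsilon)$, where $\kappa_F=\mu/L$ is measured in the Frobenius norm (Goffin, 1977). For (7) we have $L\ge1/\sqrt d$, and the spectral-norm sharpness constant is at least $\mu$. For that choice of $\kappa$, the term $1/(p\kappa^2)$ is at most $(d/p)\kappa_F^{-2}$. When the inputs share a dominant direction, $L$ is of order one, and (8) holds with $\kappa_F$ in place of $\kappa$.

## 6 Discussion

A perturbation as large as the step lets the polar factor cancel an arbitrary positive definite factor on the input side of the gradient. On realizable radial losses this removes every dependence on the data. With outliers and a fixed margin, it reduces the dependence on the condition parameter from quadratic to linear in wide layers. Theorem 4.3 shows that spatial smoothing can achieve something that momentum cannot.

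The results have clear limits.

- They concern losses built from Euclidean residual norms, or close to radial in the sense of Assumption 4.1. They do not cover general convex functions or hidden layers of networks.
- They assume exact polar factors. The cost of computing these by Newton–Schulz iterations grows logarithmically with the conditioning of the gradient.
- The exact class of Section 4 is not hard for unrestricted algorithms. For $p\ge2d$, two gradients already locate $W^*$ to any accuracy, as Theorem 4.2 shows when $\eta\to\infty$. Our theorems describe what the polar step achieves without such a construction and without an explicit preconditioner.

We do not know whether (8) is tight. We also leave open whether the condition-free rate extends to entrywise losses, or to perturbed Muon with momentum.

## A Technical Lemmas for Section 4

**Lemma A.1 (A bound uniform in the right factor).** Let $V\in\mathbb R^{p\times d}$ have rank $d$, and let $S\succ0$. Put $D=\operatorname{msgn}(VS)$ and $H=V^\top V-I$. Then $D\in\mathcal V_{p,d}$ and $V=D(I+F)$, where
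$$\|V-D\|_F^2=\|F\|_F^2\le\operatorname{tr}H-\log\det(I+H).$$
If $\|H\|_2\le1/2$, the right side is at most $\|H\|_F^2$.

*Proof.* The polar decomposition gives $VS=DP$ with $P\succ0$. Thus $V=DM$ with $M=PS^{-1}$, and we set $F=M-I$. The matrix $M$ is similar to $S^{-1/2}PS^{-1/2}$, so its eigenvalues are positive. Since $x\ge1+\log x$ for $x>0$ and $M^\top M=I+H$,
$$\operatorname{tr}M\ge d+\log\det M=d+\tfrac12\log\det(I+H).$$
Substitute this into $\|M-I\|_F^2=\operatorname{tr}H+2d-2\operatorname{tr}M$. The last claim follows from $x-\log(1+x)\le x^2$ for $x\ge-1/2$. ∎

**Lemma A.2 (A shift increases the mean log-volume of a random frame).** Let $p\ge d+3$ and $q=\frac{d+1}{p-1}$, and let $Z$ be uniform on $\mathcal V_{p,d}$. For every $R\in\mathbb R^{p\times d}$,
$$\mathbb E\log\det\big((Z+R)^\top(Z+R)\big)\ge(1-q)\log\det(I+R^\top R).$$
In particular, $Z+R$ has rank $d$ almost surely.

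*Proof.* Fix $\epsilon>0$. For $Y\in\mathbb R^{p\times d}$, put
$$C=Y^\top Y+\epsilon I,\qquad\Phi(Y)=\log\det C,\qquad P=I_p-YC^{-1}Y^\top.$$
Then $0\preceq P\preceq I$ and $\operatorname{tr}P\ge p-d$. Differentiation gives
$$\Phi'(Y)[V]=2\operatorname{tr}(C^{-1}Y^\top V),$$
$$\Phi''(Y)[V,V]=2\operatorname{tr}(C^{-1}V^\top PV)-2\operatorname{tr}\big((C^{-1}Y^\top V)^2\big).$$

*Step 1: An identity from rotation invariance.* Let $K$ be a skew-symmetric $p\times p$ matrix. The quantity $\mathbb E\Phi(Z+e^{sK}R)=\mathbb E\Phi(e^{-sK}Z+R)$ does not depend on $s$. Set $Y=Z+R$, $J=RC^{-1}Y^\top$ and $M=RC^{-1}R^\top\succeq0$. Differentiating twice at $s=0$ gives
$$0=\mathbb E\big[\operatorname{tr}(JK^2)-\operatorname{tr}(MKPK)-\operatorname{tr}(JKJK)\big].$$
Sum this over $K=e_ie_j^\top-e_je_i^\top$ with $i<j$. For every square matrix $B$ we have $\sum_KKBK=B^\top-(\operatorname{tr}B)I$. Hence
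$$(p-1)\,\mathbb E\operatorname{tr}J=\mathbb E\big[\operatorname{tr}P\operatorname{tr}M-\operatorname{tr}(MP)-\|J\|_F^2+(\operatorname{tr}J)^2\big].$$
Here $\operatorname{tr}(MP)\le\operatorname{tr}M$. Also $\|J\|_F^2\le\operatorname{tr}M$, because $Y^\top Y\preceq C$. The right side is therefore at least $(p-d-2)\,\mathbb E\operatorname{tr}M$.

The matrix inverse is operator convex, and $\mathbb EC=(1+\epsilon)I+R^\top R$. By Jensen's inequality,
$$\mathbb E\operatorname{tr}J\ge(1-q)\operatorname{tr}\Big(R^\top R\big((1+\epsilon)I+R^\top R\big)^{-1}\Big).\tag{11}$$

*Step 2: Integration along a ray.* Let $u(s)=\mathbb E\Phi(Z+sR)$. Then $su'(s)/2$ is the left side of (11) with $sR$ in place of $R$. Thus, for $s>0$,
$$u'(s)\ge(1-q)\frac{\mathrm d}{\mathrm ds}\log\det\big((1+\epsilon)I+s^2R^\top R\big).$$
Since $u(0)=d\log(1+\epsilon)$, integration gives $u(1)\ge(1-q)\log\det(I+R^\top R)$. Let $\epsilon\downarrow0$ and use monotone convergence. The limiting integrand is bounded above and has finite mean, so it is finite almost surely. ∎

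**Lemma A.3 (Polar factors of graded matrices).** Let $\Theta=\operatorname{diag}(\alpha,\dots,\alpha^d)$. Suppose that $H(\alpha)\to QU$ as $\alpha\downarrow0$, where $Q\in\mathcal V_{p,d}$ and $U$ is upper triangular and invertible. Then $\operatorname{msgn}(H(\alpha)\Theta)\to Q\operatorname{diag}(\operatorname{sign}U_{jj})$.

*Proof.* For small $\alpha$, write $H(\alpha)=DM$, where $D=\operatorname{msgn}(H(\alpha)\Theta)$ and $M\Theta\succ0$. The matrices $M$ are bounded and have positive diagonal. Symmetry of $M\Theta$ gives $M_{ij}=\alpha^{i-j}M_{ji}\to0$ for $i>j$. Every limit point of $(D,M)$ is therefore a QR factorization of $QU$ with nonnegative diagonal. Since $QU$ has rank $d$, this factorization is unique. ∎

## B The One-Step Estimate for Section 5

The next lemma compares one perturbed step with every step in a spectral-norm ball, under a quadratic model whose curvature is the input second moment.

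**Lemma B.1.** Let $f$ be as in (7), with $p\ge\max\{d,4\}$. Let $\eta>0$, $\lambda\ge0$ and $h=\sqrt{1+\lambda^2}$, and let $Z$ be uniform on $\mathcal V_{p,d}$. Put $G=\nabla f_{\lambda\eta}(W+\eta Z)$, $D=\operatorname{msgn}G$ and $W'=W+\eta(Z-D)$. There are random variables $\zeta,g\ge0$ such that
$$f_{h\eta}(W')-f_{h\eta}(W)\le\eta(\zeta-g),\qquad\mathbb E\zeta\le\frac1{h(p-3)}.$$
Moreover, for every fixed $A\in\mathbb R^{p\times d}$ with $\|A\|_2\le1$,
$$\mathbb Eg\ge\Big(1-\frac dp\Big)\langle\nabla f_{h\eta}(W),A\rangle-\sum_i\omega_i\Big(\frac{|Au_i|}{h^2p}+\frac{\sqrt2\,|Au_i|^2}h\Big).\tag{12}$$

*Proof.* Define
$$r_i=Wu_i-y_i,\qquad\tilde r_i=r_i+\eta Zu_i,$$
$$a_i=\sqrt{|\tilde r_i|^2+\lambda^2\eta^2},\qquad b_i=\sqrt{|r_i|^2+h^2\eta^2}.$$
Almost surely all $a_i$ are positive, also when $\lambda=0$, and $G=\sum_i\omega_i\tilde r_iu_i^\top/a_i$.

*Step 1: Majorization.* Let $b_i'$ be the value of $b_i$ at $W'$. The old and new residuals are $\tilde r_i-\eta Zu_i$ and $\tilde r_i-\eta Du_i$. Since $|Du_i|\le1=|Zu_i|$,
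$$b_i'^2\le b_i^2-2\eta\langle\tilde r_i,(D-Z)u_i\rangle.$$
Combine this with $b_i'\le(b_i'^2+a_i^2)/(2a_i)$ and sum over $i$. This gives the first inequality of the lemma, with
$$\zeta=\frac1\eta\sum_i\omega_i\frac{(a_i-b_i)^2}{2a_i},\qquad g=\|G\|_*-\langle G,Z\rangle\ge0.$$

*Step 2: The error term.* Fix $i$ and drop the index. The vector $v=Zu$ is uniform on the unit sphere. Let $z=\langle v,r/|r|\rangle$, using any fixed unit vector if $r=0$. Then
$$a=b\sqrt{1+\tau z},\qquad\tau=2\eta|r|/b^2\le1/h.$$
The variable $z$ is symmetric, with $\mathbb Ez^2=1/p$ and $\mathbb E\frac{z^2}{1-z^2}=\frac1{p-3}$. For $|s|<1$, put
$$m(s)=\tfrac12\big((1+s)^{-1/2}+(1-s)^{-1/2}\big),\qquad\text{so that}\qquad1\le m(s)\le\frac1{1-s^2}.$$
Using $|\sqrt{1+s}-1|\le|s|$ and $b\tau^2/2=\tau\eta|r|/b\le\eta/h$, we get
$$\mathbb E\frac{(a-b)^2}{2a}\le\frac{b\tau^2}2\,\mathbb E\big[z^2m(\tau z)\big]\le\frac\eta{h(p-3)}.$$
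This proves the bound on $\mathbb E\zeta$.

*Step 3: The gain.* Let $P=I-ZZ^\top$ and $Q=Z(I-A^\top A)+PA$. Then
$$Q^\top Q=(I-A^\top A)^2+A^\top PA\preceq I.$$
By duality of the spectral and nuclear norms,
$$g\ge\langle G,Q-Z\rangle=\sum_i\frac{\omega_i}{a_i}\big(\langle\tilde r_i,PAu_i\rangle-\langle\tilde r_i,ZA^\top Au_i\rangle\big).\tag{13}$$
Again fix $i$ and drop the index. Both $\tilde r$ and $a$ depend on $Z$ only through $v$. Given $v$, the restriction of $Z$ to $u^\perp$ is a uniform isometry into $v^\perp$. Hence
$$\mathbb E[P\mid v]=\frac{p-d}{p-1}(I-vv^\top),\qquad\mathbb E[Z\mid v]=vu^\top.$$

By symmetry about the axis $r$, the first term in (13) has mean
$$\mathbb E\frac{\langle\tilde r,PAu\rangle}a=\frac{p-d}{p-1}\,c\,\Big\langle\frac rb,Au\Big\rangle,\qquad c=\mathbb E\big[(1-z^2)m(\tau z)\big].$$
The bounds on $m$ give $0\le c-(1-1/p)\le\tau^2/p$. So this mean is at least
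$$\Big(1-\frac dp\Big)\Big\langle\frac rb,Au\Big\rangle-\frac{|Au|}{h^2p}.$$

The second term in (13) has mean $|Au|^2\,\mathbb E[\langle\tilde r,v\rangle/a]$. The last expectation is at most $1$, because $|\tilde r|\le a$. It also equals $\mathbb E[(|r|z+\eta)/a]$. For $\lambda>0$ this is at most $1/\lambda$, because $\mathbb E[z/a]\le0$ and $a\ge\lambda\eta$. In all cases it is therefore at most $\sqrt2/h$.

Summing over $i$ and using $\nabla f_{h\eta}(W)=\sum_i\omega_ir_iu_i^\top/b_i$ proves (12). ∎
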